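# Finite Width Whitens the Data: Memorization and Generalization of Neural Tangent Models beyond Isotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** On isotropic data, a lazily trained two-layer network behaves like its infinite-width limit once the number of parameters $Nd$ is much larger than the sample size $n$. We determine what replaces this parameter count for structured data. We study the ReLU neural tangent (NT) model with a general covariance $\Sigma$. The covariates need neither independent coordinates nor symmetry. The main requirement is that they contain a small Gaussian component.

Our first result shows that memorization is governed by the variance left after the top $n/N$ principal components are removed. Our second result determines the test error up to a factor $n^{o(1)}$, for general targets, noise levels and ridge parameters, on both sides of the interpolation threshold. Finite width acts by partially whitening the linear factor of the tangent kernel. For high-dimensional Gaussian covariates we obtain the exact asymptotic error.

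Two consequences have no isotropic counterpart. A model with polynomially more parameters than samples can learn nothing about a target that its infinite-width limit learns. Under power-law covariance, an intermediate width can also outperform the infinite-width limit by a power of $n$.

## 1 Introduction

How wide must a network be? In the lazy regime [JGH18, COB19], Montanari and Zhong [MZ22] gave a simple answer: count the parameters. Suppose that $n$ covariate vectors are uniform on a sphere in $d$ dimensions, and that the network has $N$ neurons with $Nd\ge n\,\mathrm{polylog}(Nd)$. Then the tangent kernel matrix has a smallest eigenvalue of order one, and the test error is that of the infinite-width kernel.

Isotropy makes all $d$ weights of a neuron equally useful. Real covariances have decaying spectra, and appending coordinates of tiny variance increases $Nd$ at will. This raises three questions.

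- **Q1.** Which quantity replaces $Nd$ as the measure of overparametrization?
- **Q2.** What does the model learn at finite width, and with what test error?
- **Q3.** Is infinite width the best that a lazy network can do?

We are given i.i.d. data $y_i=f(x_i)+\varepsilon_i$, $i\le n$. The noise is independent of the covariates, centered, and of variance $\sigma_\varepsilon^2$. For independent weights $w_1,\dots,w_N\sim\mathsf N(0,I_d)$, the NT features are
$$\Phi(x)=N^{-1/2}\big(\mathbf 1\{\langle w_k,x\rangle>0\}\,x\big)_{k\le N}\in\mathbb R^{Nd}.$$
Let $\Phi$ be the matrix with rows $\Phi_i=\Phi(x_i)$, and let $K_N=\Phi\Phi^\top$. NT ridge regression and its test error are
$$\hat a=\Phi^\top(K_N+\lambda)^{-1}y,\qquad \hat f=\langle\hat a,\Phi(\cdot)\rangle,\qquad R=\mathbb E_x\big(f(x)-\hat f(x)\big)^2 .$$
The case $\lambda=0$ is minimum-norm interpolation.

Let $s_1\ge\dots\ge s_d>0$ be the eigenvalues of $\Sigma=\mathbb E xx^\top$, normalized to sum to one. Write $\operatorname{tail}(t)=\sum_{j>t}s_j$. Informally, our results are as follows.

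**Minimum eigenvalue.** The smallest eigenvalue of $K_N$ behaves as $\operatorname{tail}(n/N)$. This is also the size of the self-induced ridge regularization.

**Generalization error.** Put $\kappa=(\lambda+\operatorname{tail}(n/N))/n$. The infinite-width kernel has the form $\mathsf k(x,x')\langle x,x'\rangle$. At width $N$, the test error is given by an explicit formula in the whitened kernel
$$\mathsf k(x,x')\,\Big\langle x,\Big(I+\frac{\Sigma}{N\kappa}\Big)^{-1}x'\Big\rangle .$$
Directions of variance above $N\kappa$ are flattened, and the others are left alone. On isotropic data with $Nd\gg n$, no direction is flattened.

**Scaling laws.** For Gaussian data, learning a monomial of even degree in the principal components requires two conditions. The product of its variances must exceed $\kappa$. The same product, *with its smallest factor deleted*, must exceed $1/N$. Narrowing the network tightens the second condition but relaxes the first, which produces an optimal finite width.

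Section 2 gives two examples, Section 3 states the results, and Section 4 discusses earlier work. Section 5 collects tools. Sections 6 and 7 prove the general theorems. The exact asymptotics and the corollaries are proved in the appendices.

## 2 Two illustrations

In both examples $x_j=\sqrt{s_j}\,z_j$ with $z\sim\mathsf N(0,I_d)$, and $\lambda=0$.

### 2.1 Overparametrization does not suffice

Take $s_j\propto j^{-3/4}$, $n=d^{1.1}$ and $f=z_1z_2z_3z_4$. Let $N=d^\nu$ with $\nu$ not an integer. The model interpolates once $\nu>0.1$, as parameter counting predicts. Yet Corollary 6 gives $R\to1$ for $0.1<\nu<0.75$, which is the error of the zero predictor. For $\nu>0.75$ we have $R\to0$.

### 2.2 Wider is not better

Take $s_j\propto j^{-2}$, $d=n^2$, and the noiseless target $f=\|x\|^{-1}\sum_{i<j}z_iz_j/(ij)$. Corollary 4 gives the following errors, up to factors $n^{o(1)}$.

| Width | $n^{1/3}$ | $n^{1/2}$ | $n^{2/3}$ | $n^{5/6}$ | $\ge n$ |
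|---|---|---|---|---|---|
| Test error | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-7/12}$ | $n^{-1/2}$ |

A positive ridge parameter does not improve the last entry.

## 3 Main results

### 3.1 Notations

All objects may depend on $n$, and $n\to\infty$. We write $\|\cdot\|$ for Euclidean norms, operator norms, and the $L^2$ norm under the law of $x$. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\hat x=x/\|x\|$. Constants $c,C>0$ do not depend on $n$, and $\asymp$ means equality up to such constants.

A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with very high probability* (w.v.h.p.) if its complement has negligible probability. We write $X\lessapprox Y$ if, for every $\epsilon>0$, $X\le n^\epsilon Y$ w.v.h.p. We write $X\approx Y$ if this holds in both directions.

For $S\subseteq[d]$, let $s^S=\prod_{j\in S}s_j$ and $z_S=\prod_{j\in S}z_j$.

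### 3.2 Definitions and assumptions

The law of the weights is rotation invariant, so we take $\Sigma=\operatorname{diag}(s_j)$. Set $z=\Sigma^{-1/2}x$ and $J=\max(1,n/N)$.

**Assumption 1.** For a constant $c_0>0$ we have $n^{c_0}\le N\le n^{1/c_0}$, $d\le n^{1/c_0}$, $\|f\|_{L^4}\le n^{1/c_0}\|f\|$ and $0\le\lambda\le n$. Moreover:

- (a) $z=z^0+\eta g$, where $\eta>0$ is a constant, $g\sim\mathsf N(0,I_d)$, and $z^0$ is independent of $g$;
- (b) $\max_j\mathbb E|z_j|^q\le C_q$ for every $q$;
- (c) $\liminf_n\operatorname{tail}(q)>0$ for every fixed $q$.

The vector $z^0$ is otherwise arbitrary. It may be clustered or lie on a manifold. Condition (c) excludes data of bounded dimension, but allows $s_1\asymp1$.

Define
$$\mathsf k(x,x')=\frac14+\frac1{2\pi}\arcsin\langle\hat x,\hat x'\rangle=\sum_{m\ge0}\mu_m^2\langle\hat x,\hat x'\rangle^m .$$
Here $\mu_m$ are the Hermite coefficients of the step function. We have $\mu_0^2=1/4$, $\mu_m^2\asymp m^{-3/2}$ for odd $m$, and $\mu_m=0$ otherwise.

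For a diagonal matrix $A\succeq0$, let $T_A$ be the integral operator on $L^2$ with kernel $\mathsf k(x,x')\langle x,Ax'\rangle$. The infinite-width NT operator is $T_I$.

### 3.3 Structure of the kernel matrix

**Theorem 1.** *Under Assumption 1, for every fixed $\delta>0$,*
$$\operatorname{tail}(n^\delta J)\ \lessapprox\ \lambda_{\min}(K_N)\ \lessapprox\ \operatorname{tail}(n/2N).$$

The next statement is the source of the whitening effect. Define $Z_w:\mathbb R^d\to L^2$ by $(Z_wa)(x)=\mathbf 1\{\langle w,x\rangle>0\}\langle a,x\rangle$, and write $Z_k=Z_{w_k}$.

**Proposition 2 (Neurons do not cancel).** *Under Assumption 1, fix $\epsilon,D>0$ and a deterministic $f\in L^2$. Then w.v.h.p., for all $a_1,\dots,a_N\in\mathbb R^d$,*
$$\sum_k\|\Sigma^{1/2}a_k\|^2\le n^\epsilon\Big\|f-\sum_kZ_ka_k\Big\|^2+n^{-D}\|f\|^2 .$$
*If $f=0$ and $s_1\le n^{-c_0}$, the factor $n^\epsilon$ can be replaced by a constant.*

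Thus the test error itself contains a penalty $\sum_k\|\Sigma^{1/2}a_k\|^2$, whatever method selects the coefficients.

### 3.4 Test error

Set
$$\kappa=\frac{\lambda+\operatorname{tail}(J)}n,\qquad P=\operatorname{diag}(p_j)=\Big(I+\frac\Sigma{N\kappa}\Big)^{-1},\qquad Q=(T_P+\kappa)^{-1}.\tag{1}$$
For $A\succeq0$, write $\operatorname{df}(A)=\operatorname{Tr}[A^2(A+\kappa)^{-2}]$.

**Assumption 2.** We have $\kappa\ge n^{-1/c_0}$. For every $\epsilon>0$ there is $\delta>0$ such that, for large $n$,
$$\lambda+\operatorname{tail}(n^{-\delta}J)\le n^\epsilon\big(\lambda+\operatorname{tail}(n^\delta J)\big).$$

This excludes a sudden drop of the spectrum near the index $n/N$, as occurs at the isotropic threshold $Nd=n$. It holds automatically if $\lambda\ge n^{-o(1)}$.

Since $K_N$ is singular with positive probability, we define the expected error as
$$\bar R=\mathbb E\big[R\,\mathbf 1\{\lambda+\lambda_{\min}(K_N)\ge\kappa\}\big].$$
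By Theorem 1 and Assumption 2, the indicator equals one w.v.h.p.

**Theorem 3.** *Under Assumptions 1 and 2,*
$$\bar R\ \approx\ \mathcal B+\frac{\sigma_\varepsilon^2}n\,\mathcal D,$$
*where*
$$\mathcal B=\kappa^2\|Qf\|^2+\frac1N\langle Qf,T_{P\Sigma P}\,Qf\rangle,\qquad \mathcal D=\operatorname{df}(T_P)+N\sum_j(1-p_j)^2 .$$

The first terms of $\mathcal B$ and $\mathcal D$ are the bias and the degrees of freedom of the whitened kernel. The second terms come from the randomness of the neurons. The estimate is multiplicative, so it determines rates when the error vanishes.

**Example: fast power laws.** Let $x$ be Gaussian with $s_j\propto j^{-\alpha}$, $\alpha>1$, and $d\ge n^2$. NT functions are homogeneous of degree one, so the natural monomials are $f_S=z_S/\|x\|^{|S|-1}$.

**Corollary 4.** *In this setting, with sizes as in Assumption 1, fix an even $\ell\ge2$ and $0<\beta\le\alpha(\ell-1)/\ell$. Let $\sigma_\varepsilon=0$ and $f=\sum_{|S|=\ell}c_Sf_S$, where $c_S^2\asymp\prod_{j\in S}j^{-1-\beta}$. Then*
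$$\bar R\ \approx\ \Big(\frac{\lambda+\min(1,N/n)^{\alpha-1}}n\Big)^{\beta/\alpha}+N^{-\frac\beta\alpha\cdot\frac\ell{\ell-1}} .$$

For $N\ge n$, the best error over $\lambda$ is $n^{-\beta/\alpha+o(1)}$. This is also the infinite-width rate, since for $N=n^C$ with $C$ large the two kernels agree to any prescribed polynomial accuracy. The interpolator reaches this rate already at $N=n^{1-1/\ell}$. Its optimal width and error are
$$N_*=n^{\frac{\alpha(\ell-1)}{\alpha(\ell-1)+1}},\qquad\bar R\approx n^{-\frac{\beta\ell}{\alpha(\ell-1)+1}} .$$
The last exponent is strictly better than $\beta/\alpha$, because $\alpha>1$.

### 3.5 Exact asymptotics in high dimension

Let $i_1,i_2,\dots$ be i.i.d. indices with $\mathbb P(i_1=j)=s_j$, and put $\xi_l=s_{i_l}$.

**Assumption 3.** The sizes and the target are as in Assumption 1. Further, $x\sim\mathsf N(0,\Sigma)$, $s_1\le n^{-c_0}$, $\lambda\le1/c_0$, and:

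- (a) $\mathbb P(\xi_1>Nn^{-1-c_0})\le n^{-c_0}$;
- (b) $\mathbb P(n^{-c_0}\le M\xi_1\cdots\xi_m\le n^{c_0})\le n^{-c_0}$ for all $m\ge1$ and $M\in\{n,N\}$.

For $\Sigma=I/d$, condition (a) reads $Nd\ge n^{1+c_0}$, and (b) keeps $n$ and $N$ away from integer powers of $d$.

In this subsection and in Appendix A, we refine (1) by constant factors. Let
$$\gamma=\sum_{m\ge0}\mu_m^2\,\mathbb P(n\xi_1\cdots\xi_{m+1}<1),\qquad\kappa=\frac{\lambda+\gamma}n,$$
$$v_{j,q}=\sum_{m\ge1}\mu_m^2\,\mathbb E\Big[\Big(1+\frac{m\cdot m!\,\mu_m^2\,s_j\,\xi_1\cdots\xi_m}\kappa\Big)^{-q}\Big],\qquad p_j=\Big(1+\frac{v_{j,1}s_j}{N\kappa}\Big)^{-1}.$$
Set $P=\operatorname{diag}(p_j)$, $V=\operatorname{diag}(v_{j,2})$ and $Q=(T_P+\kappa)^{-1}$.

**Theorem 5.** *Under Assumption 3,*
$$R=\kappa^2\|Qf\|^2+\frac1N\langle Qf,T_{P\Sigma VP}\,Qf\rangle+o_{\mathbb P}\big(\|f\|^2+\sigma_\varepsilon^2\big).$$

The noise does not appear in the limit, so interpolating it is harmless.

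**Corollary 6.** *Under Assumption 3, let $\sigma_\varepsilon=O(1)$ and $f=z_S$, where $|S|=\ell$ is fixed and $\mu_{\ell-1}\ne0$. With $c_\ell=(\ell-1)!\,\mu_{\ell-1}^2$,*
$$R=\frac{\kappa^2+N^{-1}c_\ell\,s^S\sum_{j\in S}p_j^2s_jv_{j,2}}{\big(\kappa+c_\ell\,s^S\sum_{j\in S}p_j\big)^2}+o_{\mathbb P}(1).$$
*In particular, let $s_j\propto j^{-\alpha}$ with $0\le\alpha<1$. Let $n\asymp d^\upsilon$ and $N\asymp d^\nu$, where $\upsilon,\nu>0$ are not integers and $\nu>\upsilon-1$. For $S=[\ell]$, $R\to0$ in probability if*
$$\upsilon>\ell(1-\alpha)\quad\text{and}\quad\nu>(\ell-1)(1-\alpha).$$
*If either inequality is strictly reversed, then $R\to1$.*

## 4 Related work

The closest earlier work is [MZ22], which treats the uniform distribution on the sphere with $Nd\gg n$. It allows general activations and needs only polylogarithmic margins. We restrict to ReLU and use polynomial margins.

Concerning Q1, [BAM22] extends the parameter count to deep networks under a Lipschitz concentration assumption on the data. The limiting spectrum at $n\asymp Nd$, $N\asymp d$ is computed in [BP25] for covariates with i.i.d. entries. Neither identifies the dependence on a decaying spectrum.

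Concerning Q2, [GMMM21] computes the NT approximation error ($n=\infty$) on the sphere. The paper [GMMM20] treats a product of two spheres with different radii, again with $n=\infty$ for NT, and already finds an effective dimension different from $d$. At the other extreme, $N=\infty$, [WL25, RWL26] study kernel regression under power-law anisotropy. Our results keep both $n$ and $N$ finite.

For random features with one scalar feature per neuron, the theory is well developed [Bac17, RR17, JSS+20, MMM22, DLM24]. There, finite width increases the effective ridge. An NT neuron contributes $d$ dependent features, and this scalar correction becomes the matrix $P$. General results on ridge regression [BLLT20, CM24, MS24] express the error through the feature covariance, under concentration assumptions on the features. For NT, both that covariance and the needed concentration have to be established.

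Concerning Q3, [SKGB24] finds that more random features are always better at optimal ridge, under a Gaussian universality ansatz. Corollary 4 shows that this fails for NT features.

Several ingredients of our proofs are borrowed:

- Matrix concentration over neurons and self-induced regularization appear in [MZ22].
- The near-orthogonality of high-degree components is used in [GMMM21, MMM22].
- The head–tail split of a spectrum follows [BLLT20].
- Monte Carlo approximation of the infinite-width solution is as in [Bac17], and leave-one-out identities are standard.

## 5 Technical background

We use the following known facts.

- **Matrix Chernoff** [Tro12]. Let $S$ be a sum of independent $p\times p$ positive semidefinite matrices of norm at most $L$, and let $m=\lambda_{\min}(\mathbb ES)$. Then $\mathbb P(\lambda_{\min}(S)\le m/2)\le pe^{-m/8L}$. Also $\mathbb P(\|S\|\ge t)\le p\,2^{-t/L}$ for $t\ge6\|\mathbb ES\|$.
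- **Anderson's inequality.** Shifting a centered Gaussian vector does not increase the probability that it lies in a symmetric convex set.
- **Nikolskii and Markov inequalities.** On an interval of length one, a polynomial $p$ of degree at most $m$, $m\ge1$, satisfies $\|p\|_\infty+\|p'\|_\infty\le Cm^3\|p\|_{L^2}$.

We also use Gaussian concentration for Lipschitz functions, and the equivalence of $L^4$ and $L^2$ norms for Gaussian polynomials of bounded degree.

Note that $Z_w^*Z_w\preceq\Sigma$ and $T_A=\mathbb E\,Z_wAZ_w^*$. Define
$$\hat T_A=\frac1N\sum_kZ_kAZ_k^*,\qquad\hat T=\hat T_I,\qquad\hat Q=(\hat T+\kappa)^{-1},$$
$$\Gamma=\mathbb E_x\Phi(x)\Phi(x)^\top,\qquad H=\Gamma+\kappa .$$
With $\mathcal Z=N^{-1/2}[Z_1,\dots,Z_N]$ we have $\hat T=\mathcal Z\mathcal Z^*$ and $\Gamma=\mathcal Z^*\mathcal Z$.

For an operator $A\succeq0$ and vectors $F,\Psi$, writing $F=(F-A\Psi)+A\Psi$ gives
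$$\|\kappa(A+\kappa)^{-1}F\|\le\|F-A\Psi\|+\kappa\|\Psi\|.\tag{2}$$

Assumption 1(b) and a union bound give $\max_j|z_j|\lessapprox1$.

**Lemma 7.** *We have $\mathbb E\|x\|^{-q}\le C_q$ for every $q$ and large $n$. For independent copies $x,x'$, we have $1-|\langle\hat x,\hat x'\rangle|\gtrapprox1$. The same statements hold for $\theta=\Sigma^{1/2}w$.*

*Proof.* Let $L$ be a line through the origin. By Anderson's inequality, eigenvalue interlacing and an exponential moment bound,
$$\mathbb P\big(\operatorname{dist}(x,L)\le\eta t\big)\le\mathbb P\Big(\sum_{j\ge2}s_jg_j^2\le t^2\Big)\le e\prod_{j\ge2}(1+2s_j/t^2)^{-1/2}.$$
Keeping the terms of degree $q$ shows that $\prod_{j\ge2}(1+2s_j/t^2)\ge t^{-2q}\operatorname{tail}(q)^q/q!$. So the probability is at most $C_qt^q$, which gives the negative moments. Taking $L=\mathbb Rx'$ and using $\|x\|\lessapprox1$ gives the angle bound. The vector $\theta$ is the case $\eta=1$. ∎

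## 6 Kernel invertibility: Proofs of Theorem 1 and Proposition 2

### 6.1 Proof of Theorem 1

Write $K_N=N^{-1}\sum_kD_kXX^\top D_k$, where $X$ has rows $x_i$ and $D_k$ is diagonal with entries $\mathbf 1\{\langle w_k,x_i\rangle>0\}$.

The first $\lfloor n/2N\rfloor$ columns of $X$ contribute a matrix of rank at most $n/2$. The remaining columns contribute a matrix of trace $\lessapprox n\operatorname{tail}(n/2N)$. Restricting to the null space of the first matrix proves the upper bound.

For the lower bound, let $M=n^\delta J$ and $\rho=\operatorname{tail}(M)/M$. We may assume $\rho>0$. Either at least $M$ eigenvalues are at least $\rho$, or $s_j<\rho$ for all $j>M$. In both cases $\sum_j\min(s_j,\rho)\ge M\rho$. Choose $0\le\tilde s_j\le\min(s_j,\rho)$ with sum $M\rho$, and let $\tilde X_{ij}=\sqrt{\tilde s_j}\,z_{ij}$. Then $XX^\top\succeq\tilde X\tilde X^\top$.

The following hold w.v.h.p.

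- Each row of $\tilde X$ has squared norm at least $\eta^2M\rho/2$. This follows from Anderson's inequality and the chi-square lower tail, since $M\ge n^\delta$.
- $\|\tilde X\|^2\lessapprox(n+M)\rho$, by matrix Chernoff applied to truncated rows.
- The matrix $\mathsf K=(\mathsf k(x_i,x_l))_{i,l}$ has $\lambda_{\min}(\mathsf K)\gtrapprox1$. Indeed, $\mathsf K$ dominates $\mu_m^2(\langle\hat x_i,\hat x_l\rangle^m)_{i,l}$. For odd $m\asymp n^\epsilon$, the off-diagonal entries of this matrix are negligible by Lemma 7.

Condition on $X$. The matrix $N^{-1}\sum_kD_k\tilde X\tilde X^\top D_k\preceq K_N$ has mean $\mathsf K\odot\tilde X\tilde X^\top$. By the Schur product theorem, this mean has smallest eigenvalue $\gtrapprox M\rho$. Each summand has norm $\lessapprox(n^{-\delta}+N^{-1})M\rho$. Matrix Chernoff completes the proof. ∎

### 6.2 Proof of Proposition 2

Regard functions of $x$ as functions of $(z^0,g)$. Let $\mathsf H$ project onto Hermite degrees greater than $m\ge2$ in $g$. With $\theta=\Sigma^{1/2}w$ and $u=\theta/\|\theta\|$, define
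$$B_wb=\mathsf HZ_w\Sigma^{-1/2}b=\mathsf H\big[\mathbf 1\{\langle u,z\rangle>0\}\langle b,z\rangle\big].$$
Clearly $\|B_w\|\le1$.

**Step 1: One neuron.** Let $|t|\le2/\eta$. Suppose a polynomial $p$ of degree at most $m$ is within $\Delta$, in Gaussian $L^2$, of the function
$$r\mapsto\mathbf 1\{r>t\}\big(b_0+b_1(r-t)\big).$$
Apply the Nikolskii and Markov inequalities to $p$ on $[t-1,t]$, and to $p-b_0-b_1(r-t)$ on $[t,t+1]$. Comparing values and derivatives at $t$ gives $|b_0|+|b_1|\le Cm^3\Delta$.

Now fix $z^0$ with $|\langle u,z^0\rangle|\le2$, an event of probability at least $3/4$. Put $r=\langle u,g\rangle$ and $t=-\langle u,z^0\rangle/\eta$. With $b_\perp$ the component of $b$ orthogonal to $u$, the function being projected is
$$\mathbf 1\{r>t\}\big(\langle b,z^0\rangle+\eta\langle b,u\rangle r\big)+\eta\,\mathbf 1\{r>t\}\langle b_\perp,g\rangle .$$
The two terms remain orthogonal after projection. In the second, $\mathsf H$ removes the degrees below $m$ from the step function. The previous paragraph therefore yields
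$$\|B_wb\|^2\ge cm^{-6}\|b\|^2 .$$

**Step 2: Two neurons.** For fixed $z^0$, the degree-$l$ component of $B_wb$ corresponds to a tensor $\operatorname{Sym}(u^{\otimes(l-1)}\otimes e)$ for some vector $e$. This tensor has squared norm at least $\|e\|^2/l$. Two such tensors have inner product
$$\tfrac1l\langle u,u'\rangle^{l-1}\langle e,e'\rangle+\tfrac{l-1}l\langle u,u'\rangle^{l-2}\langle u,e'\rangle\langle u',e\rangle .$$
Cauchy–Schwarz over $l$ and $z^0$ gives
$$\|B_w^*B_{w'}\|\le\sup_{l>m}\,l\,|\langle u,u'\rangle|^{l-2}.$$
For $m=\lceil n^{\epsilon/7}\rceil$ this is negligible w.v.h.p., by Lemma 7. Hence, w.v.h.p. and for all $b_1,\dots,b_N$,
$$\Big\|\sum_kB_{w_k}b_k\Big\|^2\ge v\sum_k\|b_k\|^2,\qquad v=cm^{-6}/2 .$$
If $s_1\le n^{-c_0}$, then $|\langle u,u'\rangle|\le n^{-c_0/3}$ w.v.h.p., and a large constant $m$ suffices. This proves the claims for $f=0$.

**Step 3: The target.** For $m=\lceil n^{\epsilon/7}\rceil$, the quantity $\|\mathbb EB_wB_w^*\|_F^2=\mathbb E\|B_w^*B_{w'}\|_F^2$ is negligible by Step 2. By Markov's inequality, $\sum_k\|B_{w_k}^*f\|^2\le n^{-2D'}\|f\|^2$ w.v.h.p., for any $D'$. Let $b_k=\Sigma^{1/2}a_k$ and $F=\sum_kB_{w_k}b_k$. Then
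$$\|F\|^2=\Big\langle F,\sum_kZ_ka_k-f\Big\rangle+\sum_k\langle b_k,B_{w_k}^*f\rangle\le\|F\|\Big(\Big\|f-\sum_kZ_ka_k\Big\|+\frac{n^{-D'}}{\sqrt v}\|f\|\Big).$$
Combining this with Step 2 finishes the proof. ∎

We record the case $f=0$ as
$$\Gamma\succeq\frac vN\,I_N\otimes\Sigma,\qquad 1\ge v\gtrapprox1,\tag{3}$$
with $v$ constant when $s_1\le n^{-c_0}$.

## 7 Generalization error: Proof of Theorem 3

Averaging over the noise splits $\bar R$ into a noiseless error and $\sigma_\varepsilon^2$ times a variance term. We treat the two separately, and normalize $\|f\|=1$. Both $\mathcal B$ and $\mathcal D$ are at least $n^{-C}$, so negligible additive terms can be dropped.

On the event defining $\bar R$, replacing $\lambda$ by $\max(\lambda,n^{-D_0})$ changes $\hat a$ by at most $n^{-D_0}\kappa^{-3/2}\|y\|$. We make this replacement with $D_0$ large, keeping $\kappa$ fixed. Thus $n^{-D_0}\le\lambda\le2n\kappa$. The random variables whose means we estimate below then have polynomially bounded $L^{3/2}$ norms. By Hölder's inequality, events of negligible probability can be ignored in these means.

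We first average over the samples, and then over the neurons.

### 7.1 Averaging over the samples

Let $G=(K_N+\lambda)^{-1}$, $\Pi=I-\Phi^\top G\Phi$ and $\hat\Gamma=\Phi^\top\Phi/n$.

**Lemma 8.** *For $\lambda\le2n\kappa$ and sample sizes $n-1$, $n$ or $n+1$,*
$$\Phi(x)^\top H^{-1}\Phi(x)\lessapprox n,\quad\|H^{1/2}\Pi H^{1/2}\|\lessapprox\kappa,\quad\|H^{1/2}\Phi^\top G\|^2\lessapprox\frac1n,\quad G_{ii}\approx\frac1{n\kappa}.$$

*Proof.* Theorem 1 and Assumption 2 give $\|G\|\lessapprox1/(n\kappa)$.

Fix $\epsilon>0$ and let $\kappa'=n^{2\epsilon}\kappa$. Choose $\delta<\epsilon$ with $\operatorname{tail}(n^{-\delta}J)\le n^{1+\epsilon}\kappa$. By (3),
$$\Phi(x)^\top(\Gamma+\kappa')^{-1}\Phi(x)\lessapprox\sum_j\min(N,s_j/\kappa')\le N\lfloor n^{-\delta}J\rfloor+n^{1-\epsilon}\le2n^{1-\delta}.$$
This gives the first claim, since $\epsilon$ is arbitrary.

Apply matrix Chernoff, conditionally on the weights and after truncation, to the matrices $\Phi_i\Phi_i^\top+\kappa'$ conjugated by $(\Gamma+\kappa')^{-1/2}$. We get $\hat\Gamma+\kappa'\succeq(\Gamma+\kappa')/4$ w.v.h.p. Hence $H\preceq4n^{2\epsilon}(\hat\Gamma+\kappa)$.

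The second claim now follows from $\Pi\preceq2\kappa(\hat\Gamma+\kappa)^{-1}$. The third follows from
$$\|G\Phi(\hat\Gamma+\kappa)\Phi^\top G\|\le n^{-1}+\kappa\|G\|.$$
For the last, let $\Pi_{-i}$ be defined without sample $i$. Then $1/G_{ii}=\lambda+\Phi_i^\top\Pi_{-i}\Phi_i\lessapprox n\kappa$. ∎

Let $a_\kappa=H^{-1}\mathbb E_x[f(x)\Phi(x)]$ be the population ridge solution. Its predictor is $f_\kappa=f-\kappa\hat Qf$. Put
$$r_i=y_i-f_\kappa(x_i),\qquad\zeta=\frac1{n\kappa}\sum_i(r_i\Phi_i-\kappa a_\kappa).$$
Given the weights, the summands are independent and centered. Using $y=\Phi a_\kappa+r$ and $\Pi\Phi^\top=\lambda\Phi^\top G$, we obtain
$$\hat a-a_\kappa=\Pi\zeta+\Big(1-\frac\lambda{n\kappa}\Big)\Phi^\top Gr.\tag{4}$$

**Lemma 9.** *Up to negligible terms, the expected noiseless error is $\approx\mathbb E\|\kappa\hat Qf\|^2$, and the variance term is $\approx\mathbb E\operatorname{df}(\hat T)/n$.*

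*Proof.* We work conditionally on weights in an event of very high probability. Let $R_0$ be the conditional expectation of the noiseless error.

**Step 1: Upper bound on $R_0$.** By (4) and Lemma 8,
$$\|\hat f-f_\kappa\|^2\lessapprox\kappa^2\zeta^\top H^{-1}\zeta+\|r\|^2/n .$$
The right side has mean at most $\mathbb E[r_1^2(1+\Phi_1^\top H^{-1}\Phi_1/n)]\lessapprox\|\kappa\hat Qf\|^2$. Hence $R_0\lessapprox\|\kappa\hat Qf\|^2$.

**Step 2: Lower bound on $R_0$.** Add an independent sample $x_0$, and mark the enlarged problem by $+$. Let $\varrho=f(x_0)-\hat f(x_0)$, so that $\mathbb E\varrho^2=R_0$. Block inversion gives
$$(G^+y^+)_0=G^+_{00}\varrho,\qquad\hat a^+=\hat a+\varrho\,(\Phi^+)^\top G^+e_0 .$$
By Lemma 8, $\|f-\mathbb E\hat f^+\|^2\lessapprox R_0$. By exchangeability, $\mathbb E\hat f^+=\hat T\psi$, where
$$\psi(x)=(n+1)\,\mathbb E[G_{00}^+\varrho\mid x_0=x].$$
Lemma 8 also gives $\kappa^2\|\psi\|^2\lessapprox R_0$. Now (2) yields $\|\kappa\hat Qf\|^2\lessapprox R_0$.

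**Step 3: Variance.** Write $\Pi_-=\Pi_{-1}$. Since $\Phi^\top Ge_1=G_{11}\Pi_-\Phi_1$, the variance term is
$$\mathbb E\|\Gamma^{1/2}\Phi^\top G\|_F^2\approx\frac1{n\kappa^2}\,\mathbb E\|\Gamma^{1/2}\Pi_-\Gamma^{1/2}\|_F^2 .$$
The second bound of Lemma 8 shows that this is $\lessapprox\operatorname{df}(\Gamma)/n$.

For the converse, let $u$ be a unit eigenvector of $\Gamma$ with eigenvalue $t$, and put $\pi=\mathbb E\,u^\top\Pi_-u$. Since $\Pi\preceq\Pi_-$,
$$1-\pi\le\mathbb E\,u^\top\Phi^\top G\Phi u=n\,\mathbb E\big[G_{11}(u^\top\Phi_1)(\Phi_1^\top\Pi_-u)\big]\lessapprox\frac1\kappa\sqrt{t\,\mathbb E\,u^\top\Pi_-\Gamma\Pi_-u}\lessapprox\sqrt{\frac{t\pi}\kappa}.$$
The last step uses $\Pi_-\Gamma\Pi_-\preceq\|\Gamma^{1/2}\Pi_-\Gamma^{1/2}\|\,\Pi_-$. Thus $\pi\gtrapprox\kappa/(\kappa+t)$. Summing $(t\pi)^2$ over an eigenbasis proves the lower bound. ∎

### 7.2 Averaging over the neurons: bias

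We test approximate solutions with the following inequality. Given $\tilde h\in L^2$ and vectors $a_1,\dots,a_N$, set
$$\mathfrak e=f-\kappa\tilde h-\frac1N\sum_kZ_ka_k,\qquad\rho_k=Z_k^*\tilde h-a_k .$$
Then $\hat Qf-\tilde h=\hat Q(\mathfrak e-N^{-1}\sum_kZ_k\rho_k)$. By (3),
$$\mathcal Z^*\hat Q^2\mathcal Z\preceq H^{-1}\preceq(v\kappa)^{-1}I_N\otimes P .$$
Therefore
$$\|\kappa\hat Qf-\kappa\tilde h\|^2\le2\|\mathfrak e\|^2+\frac{2\kappa}{vN}\sum_k\|P^{1/2}\rho_k\|^2.\tag{5}$$

**Lemma 10.** $\mathbb E\|\kappa\hat Qf\|^2\approx\mathcal B$.

*Proof.* **Upper bound.** Let $h=Qf$. Apply (5) with $\tilde h=h$ and $a_k=PZ_k^*h$. Then $\mathfrak e=(T_P-\hat T_P)h$, so
$$\mathbb E\|\mathfrak e\|^2\le N^{-1}\langle h,T_{P\Sigma P}h\rangle .$$
Also $\rho_k=(I-P)Z_k^*h$. Since $\kappa P(I-P)=P\Sigma P/N$, the quantity $\kappa\,\mathbb E\|P^{1/2}\rho_k\|^2$ obeys the same bound. Hence $\mathbb E\|\kappa\hat Qf\|^2\lessapprox\mathcal B$.

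**Lower bound.** We realize $\mathcal B$ as the residual of a deterministic ridge problem. For square-integrable $w\mapsto a(w)\in\mathbb R^d$, let
$$\mathcal Ma=\big(\mathbb E\,Z_wa(w),\ N^{-1/2}\Sigma^{1/2}a\big),\qquad F=(f,0).$$
The function $a(w)=PZ_w^*h$ satisfies $\mathcal M^*(F-\mathcal Ma)=\kappa a$. Thus
$$\mathcal B=\|F-\mathcal Ma\|^2=\|\kappa(\mathcal M\mathcal M^*+\kappa)^{-1}F\|^2 .$$

Now let $\hat a_k=Z_k^*\hat Qf$, so that $f-N^{-1}\sum_kZ_k\hat a_k=\kappa\hat Qf$. Proposition 2 gives
$$\omega:=N^{-1}\mathbb E\|\Sigma^{1/2}\hat a_1\|^2\lessapprox\mathbb E\|\kappa\hat Qf\|^2 .$$
Define
$$\bar a(w)=\mathbb E[\hat a_1\mid w_1=w],\qquad\bar h=\mathbb E\hat Qf,\qquad\Delta_w=\mathbb E[\hat Qf\mid w_1=w]-\bar h .$$
Let $\hat Q_-$ be the resolvent with the first summand of $\hat T$ removed. Then $\hat Qf=\hat Q_-f-N^{-1}\hat Q_-Z_1\hat a_1$. The first term is independent of $w_1$, so $\mathbb E\|\Delta_w\|^2\le\omega/(N\kappa^2)$.

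Since $\bar a(w)=Z_w^*(\bar h+\Delta_w)$, we have $\bar a=\mathcal M^*\Psi$ with
$$\Psi=\big(\bar h,\ \sqrt N\,\Sigma^{-1/2}Z_w^*\Delta_w\big).$$
Moreover $F-\mathcal M\bar a=(\kappa\bar h,-N^{-1/2}\Sigma^{1/2}\bar a)$. Both $\kappa^2\|\Psi\|^2$ and $\|F-\mathcal M\bar a\|^2$ are therefore at most $\mathbb E\|\kappa\hat Qf\|^2+\omega$. By (2),
$$\mathcal B\le4\big(\mathbb E\|\kappa\hat Qf\|^2+\omega\big).\qquad∎$$

### 7.3 Averaging over the neurons: variance

**Lemma 11.** $\mathbb E\operatorname{df}(\hat T)\approx\mathcal D$.

*Proof.* The functional $\operatorname{df}$ is monotone. By (3), $\operatorname{df}(\hat T)\gtrapprox N\sum_j(1-p_j)^2$.

Next let $A=\hat T_P\preceq\hat T$. Since $\|Z_wPZ_w^*\|\le N\kappa$, we have $\mathbb EA^2\preceq T_P^2+\kappa T_P$. For a unit eigenvector $u$ of $T_P$ with eigenvalue $t>0$, Cauchy–Schwarz gives
$$\mathbb E\langle u,A(A+\kappa)^{-1}u\rangle\ge\frac{(\mathbb E\langle u,Au\rangle)^2}{\mathbb E\langle u,A(A+\kappa)u\rangle}\ge\frac t{t+2\kappa}.$$
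Squaring and summing yields $\mathbb E\operatorname{df}(\hat T)\ge\operatorname{df}(T_P)/4$.

For the upper bound, the Eckart–Young theorem gives, for any operator $L$,
$$\operatorname{df}(\hat T)\le\operatorname{rank}(\hat T-L)+\|L\|_F^2/\kappa^2 .$$
Let $E=\operatorname{diag}(\mathbf 1\{s_j\le N\kappa\})\preceq2P$. Let $\mathsf P$ be the spectral projector of $T_E$ on $[0,\kappa)$, and take $L=\mathsf P\hat T_E\mathsf P$. Then
$$\operatorname{rank}(\hat T-L)\le N\,\#\{j:s_j>N\kappa\}+8\operatorname{df}(T_E),$$
$$\mathbb E\|L\|_F^2\le4\kappa^2\operatorname{df}(T_E)+\frac1N\sum_{s_j\le N\kappa}s_j^2 .$$
Finally, $\operatorname{df}(T_E)\le4\operatorname{df}(T_P)$ and $\min(1,s_j/N\kappa)\le2(1-p_j)$. Hence $\mathbb E\operatorname{df}(\hat T)\le C\mathcal D$. ∎

Lemmas 9, 10 and 11 prove Theorem 3.

## 8 Conclusions

Width affects the NT model in two ways. It sets the self-induced ridge $\operatorname{tail}(n/N)$, and it caps the usable variance of each input direction at $N\kappa$. Both effects disappear on isotropic data with $Nd\gg n$, which explains why counting parameters works there. In general, memorization and generalization have different thresholds, and the best width can be far below $n$.

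Our results concern the first-layer tangent model with ReLU activation, and do not address feature learning. Theorem 3 does not resolve subpolynomial factors. Theorem 5 resolves constants, but only for Gaussian data away from critical scalings.

## A Exact asymptotics: Proof of Theorem 5

Normalize $\|f\|^2+\sigma_\varepsilon^2=1$. Because $\xi_l\le n^{-c_0}$, the numbers $\gamma$ and $v_{j,q}$ lie in $[c,1/2]$. Hence $\kappa\asymp1/n$ and $p_j\asymp\min(1,N\kappa/s_j)$.

By Assumption 3(a), the first $n^\delta J$ eigenvalues sum to at most $n^{-c_0}+n^{\delta-c_0}$. So Assumption 2 holds, and Lemma 8 and (4) apply with the present $\kappa$, including at $\lambda=0$. Inequality (5) holds with the present $P$, since $v_{j,1}\le1$, and with $v$ constant.

### A.1 Monomial expansion

Let $T^{(j)}$ have kernel $\mathsf k(x,x')z_jz_j'$, so that $T_A=\sum_jA_{jj}s_jT^{(j)}$. These operators commute with sign flips of the coordinates. Expanding $\mathsf k$ gives
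$$T^{(j)}=\sum_{m\le m_0}\mu_m^2\,\mathbb E_{i_1,\dots,i_m}[\varphi\otimes\varphi]+T^{(j)}_>,\qquad\varphi=\frac{z_{i_1}\cdots z_{i_m}z_j}{\|x\|^m}.\tag{6}$$
The remainder is positive semidefinite, with trace $\sum_{m>m_0}\mu_m^2$. We have $|\langle\hat x,\hat x'\rangle|\le n^{-c_0/3}$ w.v.h.p. So we can fix a large constant $m_0>1/c_0$ such that $\|T_>^{(j)}\|_F\le n^{-3}N^{-2}$.

Always $\|\varphi\|\le C$. With probability $1-O(s_1)$, the indices $i_1,\dots,i_m,j$ are distinct. If $S$ is the set they form, then $\|\varphi-z_S\|=O(\sqrt{s_1})$.

**Lemma 12.** *Let $|S|=\ell\le m_0+1$ with $\mu_{\ell-1}\ne0$, and let $0\preceq A\preceq P$ be diagonal. Put $t_S(A)=c_\ell s^S\sum_{j\in S}A_{jj}$ and $t_S=t_S(P)$. Uniformly in $S$ and $A$,*
$$\Big\|\kappa Qz_S-\frac\kappa{\kappa+t_S}z_S\Big\|=o(1),\qquad\kappa\langle Qz_S,T_AQz_S\rangle=\frac{\kappa\,t_S(A)}{(\kappa+t_S)^2}+o(1).$$

*Proof.* By parity, $\langle\varphi,z_S\rangle=0$ unless the indices of $\varphi$ consist of $S$ together with some equal pairs. The terms without pairs contribute $t_S(A)z_S+o(t_S)$ to $T_Az_S$. The other terms contribute at most
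$$Cs^S\Big(\operatorname{Tr}(\Sigma^2)\sum_{j\in S}p_j+\operatorname{Tr}(P\Sigma^2)\Big)=O(s_1t_S).$$
Here we used $\operatorname{Tr}(P\Sigma^2)\le C\min(s_1,N\kappa)\le Cs_1p_j$, which holds for every $j$. Thus
$$\|T_Az_S-t_S(A)z_S\|=o(\kappa+t_S).$$
For $A=P$ this gives $Qz_S=z_S/(\kappa+t_S)+Q\psi$ with $\|\psi\|=o(1)$. Both claims follow, since $\kappa Q$ and $\sqrt\kappa\,T_A^{1/2}Q$ are contractions. ∎

### A.2 Two concentration bounds

Let $g_j(w)\in L^2$ be the function $\mathbf 1\{\langle w,x\rangle>0\}z_j$. Note that $T^{(j)}=\mathbb E\,g_j\otimes g_j$.

**Lemma 13.** *There is $c>0$ such that each of the following holds w.v.h.p.*

- *(a) If $0\preceq A\preceq I$ depends only on the weights, then $|\Phi(x)^\top A\Phi(x)-\operatorname{Tr}(A\Gamma)|\le n^{-c}$.*
- *(b) If $0\preceq A\preceq I$ is a deterministic operator on $L^2$, then $|\langle g_j,Ag_j\rangle-\operatorname{Tr}(AT^{(j)})|\le n^{-c}$.*

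*Proof.* Replace the step function by a linear ramp of width $\varsigma=n^{-c_0/4}$.

For (a), w.v.h.p. only a fraction $O(\varsigma)$ of the neurons satisfy $|\langle w_k,x\rangle|\le\varsigma$. So $\Phi(x)$ changes by $O(\sqrt\varsigma)$. The matrix with rows $\Sigma^{1/2}w_k$ has norm at most $C(1+\sqrt{Ns_1})$ w.v.h.p. On $\{\|x\|\le2\}$, the smoothed features are therefore Lipschitz in $z$, with constant
$$C\sqrt{s_1+1/N}\,/\varsigma\le Cn^{-c_0/4}.$$
Apply Gaussian concentration to a Lipschitz extension of the smoothed $\|A^{1/2}\Phi(x)\|$. The bound $\|\Phi(x)\|\le\|x\|$ lets us center the square at its mean.

For (b), smoothing changes $g_j$ by $O(\varsigma^{1/4})$ whenever $\|\Sigma^{1/2}w\|\ge1/2$. The smoothed $g_j$ is Lipschitz in $w$ with constant $\sqrt{3s_1}/\varsigma$. We conclude in the same way. ∎

### A.3 Reduction to population ridge regression

**Lemma 14.** $\|\hat f-f_\kappa\|=o_{\mathbb P}(1)$.

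*Proof.* Call a quantity *small* if, for some $c>0$, it is at most $n^{-c}$ with probability tending to one.

**Step 1: The spectrum of $\hat T$ near $\kappa$.** Let $\phi_t(A)=\operatorname{Tr}[tA(A+t)^{-1}]$ for $t\in\{\kappa,2\kappa\}$. On positive operators, $\phi_t$ is 1-Lipschitz in trace norm. A positive perturbation of rank $p$ changes it by at most $tp$.

Write $T_I=\sum_js_jT^{(j)}$, and use (6) and Assumption 3(b) with $M=n$. Up to an error of small trace norm, $T_I$ is a sum of two positive operators:

- The monomials with $ns^S>n^{c_0}$ form an operator of rank $O(n^{1-c_0})$.
- The monomials with $ns^S<n^{-c_0}$, together with the remainder in (6), form an operator of norm $O(n^{-1-c_0})$ and trace $\gamma+O(n^{-c_0})$.

Hence $|\phi_t(T_I)-\gamma|$ is small.

Let $E=\operatorname{diag}(\mathbf 1\{s_j\le Nn^{-1-c_0}\})$. By Assumption 3(a), $T_I-T_E$ and $\hat T-\hat T_E$ have trace at most $n^{-c_0}$. With $\Delta=\hat T_E-T_E$ and $L=(T_E+t)^{-1}$,
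$$\phi_t(\hat T_E)-\phi_t(T_E)=t^2\operatorname{Tr}(L\Delta L)-t^2\operatorname{Tr}\big(L\Delta(\hat T_E+t)^{-1}\Delta L\big).$$
The first term is an average of $N$ bounded, independent, centered variables. The subtracted term is nonnegative. Its mean is at most $n^{-1-c_0}/t$, because $\mathbb E\Delta^2\preceq n^{-1-c_0}T_E$. Thus $|\phi_t(\hat T)-\gamma|$ is small.

Let $E_+$ and $E_-$ be the spectral projectors of $\Gamma$ on $[\kappa,\infty)$ and $[0,\kappa)$. Comparing eigenvalue by eigenvalue,
$$|\operatorname{Tr}(\Gamma E_-)-\phi_\kappa(\hat T)|\le\kappa\operatorname{Tr}E_++\kappa^{-1}\operatorname{Tr}(\Gamma^2E_-)\le8\big(\phi_{2\kappa}(\hat T)-\phi_\kappa(\hat T)\big).$$
The right side is small. Fix weights for which these estimates hold. By Lemma 13(a), each of the following is at most $n^{-c}$, w.v.h.p. over $x$:
$$\kappa\,\Phi(x)^\top H^{-1}E_+\Phi(x),\qquad\kappa^{-1}\Phi(x)^\top\Gamma E_-\Phi(x),\qquad\big|\|E_-\Phi(x)\|^2-\gamma\big|.\tag{7}$$

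**Step 2: The predictor.** With $\zeta_\pm=E_\pm\zeta$, identity (4) becomes
$$\hat a-a_\kappa=\Pi\zeta_++\zeta_-+\Phi^\top G\Big(\frac\gamma{n\kappa}r-\Phi\zeta_-\Big).$$
By Lemma 8,
$$\|\hat f-f_\kappa\|^2\lessapprox\kappa^2\zeta_+^\top H^{-1}\zeta_++\zeta_-^\top\Gamma\zeta_-+\frac1n\Big\|\frac\gamma{n\kappa}r-\Phi\zeta_-\Big\|^2 .$$
Recall that $\zeta$ is a centered independent sum, that $n\kappa\asymp1$, and that $\mathbb Er_1^2\le1$. The first two terms therefore have mean $O(n^{-c})$, by the first two bounds in (7).

In the last term, split the $i$-th coordinate according to the summands of $\zeta_-$. The $i$-th summand leaves
$$\frac{r_i(\gamma-\|E_-\Phi_i\|^2)}{n\kappa}+\frac1n\Phi_i^\top E_-a_\kappa ,$$
whose second moment is $O(n^{-c})$ by the third bound in (7). The other summands are independent of $x_i$, and contribute a second moment of at most $\mathbb E\,\zeta_-^\top\Gamma\zeta_-$. Markov's inequality finishes the proof. ∎

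It remains to compute $\|\kappa\hat Qf\|^2$.

### A.4 A single neuron

Set
$$U=\kappa Q,\qquad\Omega=\kappa QT_{P(I-P)}Q,\qquad Y_w=\frac{Z_wP^{1/2}}{\sqrt{N\kappa}}.$$
The operators $U$ and $\Omega$ are positive contractions, and $\|Y_w\|\le C$.

**Lemma 15.** *W.v.h.p., in operator norm,*
$$Y_w^*UY_w=I-P+o(1),\qquad Y_w^*U^2Y_w=\frac{P\Sigma V}{N\kappa}+o(1),\qquad Y_w^*\Omega Y_w=o(1).$$

*Proof.* Let $\mathcal J=\{j:s_j>n^{-c_0/2}N\kappa\}$. Coordinates outside $\mathcal J$ contribute $o(1)$ to both sides of each identity, so we restrict to $\mathcal J$.

Let $w'$ be $w$ with its coordinates in $\mathcal J$ set to zero. These coordinates have total variance at most $n^{-c_0}$. Hence the half-spaces of $w$ and $w'$ differ on a set of probability $o(1)$, and $\|Y_w-Y_{w'}\|=o(1)$ by Hölder's inequality.

Let $A\in\{U,U^2,\Omega\}$. The function $g_j(w')$ is odd in $z_j$ and even in the other coordinates in $\mathcal J$. Since $A$ commutes with sign flips, $Y_{w'}^*AY_{w'}$ is diagonal on $\mathcal J$. By Lemma 13(b) and a union bound,
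$$Y_w^*AY_w=\operatorname{diag}\Big(\frac{p_js_j}{N\kappa}\operatorname{Tr}(AT^{(j)})\Big)+o(1).$$
It suffices to show, uniformly over $j\in\mathcal J$, that $\operatorname{Tr}(U^qT^{(j)})=v_{j,q}+o(1)$ for $q=1,2$, and that $\operatorname{Tr}(\Omega T^{(j)})=o(1)$. We use (6) and Lemma 12, term by term.

- **The remainder.** The operators $I-U^q$ and $\Omega$ have trace $O(n)$. So $T_>^{(j)}$ contributes $\sum_{m>m_0}\mu_m^2+o(1)$ and $o(1)$, respectively. By dominated convergence, this matches the terms $m>m_0$ of $v_{j,q}$.
- **The term $m=0$.** Here $t_{\{j\}}/\kappa\to\infty$, so the contribution is $o(1)$.
- **The terms $1\le m\le m_0$ with $\mu_m\ne0$.** With probability $1-o(1)$ the random indices are distinct and lie outside $\mathcal J$. Then
$$t_S=m!\,\mu_m^2\,s_j\xi_1\cdots\xi_m\,\big(m+p_j+o(1)\big).$$
If $s_j>n^{c_0/2}N\kappa$, then $p_j=o(1)$ and $t_S(P(I-P))=o(t_S)$, which gives both claims. Otherwise, Assumption 3(b) with $M=N$ shows that $t_S/\kappa$ is either $o(1)$ or diverges, with probability $1-o(1)$. Then $p_j$ does not affect $\kappa/(\kappa+t_S)$ to leading order, and $\kappa t_S/(\kappa+t_S)^2=o(1)$. ∎

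### A.5 Completing the proof

Let $h=Qf$. For $u\in L^2$ put $b_u(w)=\sqrt N\,Y_w^*Uu$, and write $b=b_f$. If $\|u\|\le1$, then $\mathbb E\|b_u\|^2\le1$ and $\|b_u\|^2\le CN$. Define
$$e_k=\frac1N(Z_kPZ_k^*-T_P)h=\frac{Y_{w_k}b(w_k)-\mathbb E\,Y_wb}{\sqrt N},\qquad e=\sum_ke_k,\qquad e_{-k}=e-e_k .$$

**Step 1: An approximate solution.** Apply (5) with $\tilde h=h-Qe$ and $a_k=PZ_k^*(h-Qe_{-k})$. The first residual is
$$\mathfrak e=\frac1N\sum_{k\ne l}(Z_kPZ_k^*-T_P)Qe_l-\frac1NT_PQe .$$
Each term of the double sum is centered in both $w_k$ and $w_l$. Terms with different unordered pairs $\{k,l\}$ are therefore orthogonal. Since $P\Sigma P\preceq CN\kappa P(I-P)$, Lemma 15 gives
$$\mathbb E\|\mathfrak e\|^2\le C\,\mathbb E\langle Y_wb,\Omega Y_wb\rangle+CN^{-2}=o(1).$$

The second residual satisfies
$$\sqrt\kappa P^{1/2}\rho_k=\big(I-P-Y_{w_k}^*UY_{w_k}\big)b(w_k)+\frac1Nb_{T_Ph}(w_k)-\sqrt\kappa P^{1/2}(I-P)Z_k^*Qe_{-k}.$$
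The first term has second moment $o(1)$ by Lemma 15. The second has second moment at most $N^{-2}$. By independence, the third has second moment at most $\mathbb E\langle Y_wb,\Omega Y_wb\rangle=o(1)$. Hence, in $L^2$,
$$\kappa\hat Qf=Uf-Ue+o_{\mathbb P}(1).$$

**Step 2: Its norm.** We first show that $\mathbb E\|b_u\|^4\le C$ whenever $\|u\|\le1$. Expand $b_u$ in Hermite polynomials of $w$. The part of degree at most $m_0$ has bounded fourth moment. The rest has second moment at most
$$\kappa^{-1}\max_j\|T_>^{(j)}\|=o(N^{-2}).$$
So the rest has norm above one with probability $o(N^{-2})$. Together with $\|b_u\|^2\le CN$, this proves the claim.

Let $\chi=UY_wb$. It has bounded fourth moment, and $\langle u,\chi\rangle=N^{-1/2}\langle b_u,b\rangle$. Hence $\|\mathbb E\,\chi\otimes\chi\|=O(1/N)$.

The vector $Ue$ is $N^{-1/2}$ times a sum of $N$ centered independent copies of $\chi$. Therefore $\langle Uf,Ue\rangle$ and $\|Ue\|^2$ both have variance $O(1/N)$. It follows that
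$$\|\kappa\hat Qf\|^2=\|Uf\|^2+\mathbb E\|\chi\|^2+o_{\mathbb P}(1).$$
By Lemma 15, $\mathbb E\|\chi\|^2=N^{-1}\langle h,T_{P\Sigma VP}h\rangle+o(1)$. With Lemma 14, this proves Theorem 5. ∎

## B Proofs of the corollaries

### B.1 Proof of Corollary 4

We use the definitions (1). Here $\operatorname{tail}(t)\asymp(1+t)^{1-\alpha}$ for $t\le d/2$, so Assumption 2 holds. Lemma 7 and Gaussian moment bounds give $\|f_S\|\asymp1$ and $\|f\|_{L^4}=O(1)$.

Different sets $S$ correspond to different parities under sign flips. Hence $\mathcal B(f)=\sum_Sc_S^2\mathcal B(f_S)$. Let $A_S=\kappa\langle f_S,Qf_S\rangle$. Cauchy–Schwarz and $P\Sigma P/N\preceq\kappa P$ give
$$cA_S^2\le\mathcal B(f_S)\le A_S .$$
With $j_*=\max S$, we claim that, uniformly in $S$,
$$A_S\approx\min\Big\{1,\frac\kappa{s^Sp_{j_*}}\Big\}=\min\Big\{1,\ \frac\kappa{s^S}+\frac1{Ns^{S\setminus\{j_*\}}}\Big\}.\tag{8}$$

The expansion (6) shows that $T_P\succeq cs^Sp_{j_*}f_S\otimes f_S$. This gives the upper bound.

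For the lower bound, let $F=z_jf_S$ and $S'=S\triangle\{j\}$. In the expansion of $\mathbb E[F(x)F(x')\langle\hat x,\hat x'\rangle^m]$, parity leaves only index tuples that contain every element of $S'$. By Cauchy–Schwarz, their total is at most
$$\|F\|^2\,m^{|S'|}\,\mathbb E\prod_{i\in S'}\hat x_i^2\le Cm^{\ell+1}s^{S'} .$$
Degrees $m>n^\epsilon$ are negligible by Lemma 7. Therefore
$$\langle f_S,T_Pf_S\rangle\lessapprox s^S\Big(\sum_{j\in S}p_j+\sum_jp_js_j^2\Big)\le(\ell+1)s^Sp_{j_*},$$
where we used $p_js_j\le p_1s_1\le p_{j_*}$. Jensen's inequality now gives the lower bound in (8).

Write $\pi_S=\prod_{j\in S}j$, and note that $\pi_{S\setminus\{j_*\}}\le\pi_S^{(\ell-1)/\ell}$. Apply $\min(1,t)\le t^\vartheta$ to the two terms in (8), with $\vartheta=\beta/\alpha$ and $\vartheta=\beta\ell/(\alpha(\ell-1))$ respectively. Both exponents are at most one. We get
$$\mathcal B(f)\lessapprox\Big(\kappa^{\beta/\alpha}+N^{-\frac{\beta\ell}{\alpha(\ell-1)}}\Big)\sum_S\pi_S^{-1},$$
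and the last sum is at most $(1+\log d)^\ell$.

Conversely, take
$$M\asymp\min\{\kappa^{-1/(\alpha\ell)},\,N^{-1/(\alpha(1-\ell))}\},\qquad M\ge\ell .$$
Every $S\subset[M,2M]$ has $A_S\gtrapprox1$. These sets carry total weight $\sum c_S^2\asymp M^{-\beta\ell}$, which matches the upper bound. ∎

### B.2 Proof of Corollary 6

Since $v_{j,2}\le v_{j,1}$, the matrix $A=P\Sigma VP/(N\kappa)$ satisfies $A\preceq P$. The formula therefore follows from Theorem 5 and Lemma 12, with $m_0\ge\ell$. Its value lies between $(1+u)^{-2}$ and $(1+u)^{-1}$, where $u=t_S/\kappa$.

For the power law we have $s_j\asymp j^{-\alpha}d^{\alpha-1}$. So $\xi_1\ge c/d$, and $\mathbb P(\xi_1>d^{-1+\epsilon})$ is polynomially small for every $\epsilon>0$. The conditions on $\upsilon$ and $\nu$ then imply Assumption 3, for $c_0$ small enough. Finally,
$$u\asymp\min\{d^{\upsilon-\ell(1-\alpha)},\ d^{\nu-(\ell-1)(1-\alpha)}\}.\qquad∎$$

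## References

- [Bac17] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
- [BAM22] S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*, 2022.
- [BLLT20] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- [BP25] L. Benigni, E. Paquette. Eigenvalue distribution of the neural tangent kernel in the quadratic scaling. arXiv:2508.20036.
- [CM24] C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.
- [COB19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- [DLM24] L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
- [GMMM20] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. When do neural networks outperform kernel methods? *NeurIPS*, 2020.
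- [GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- [JGH18] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- [JSS+20] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. *ICML*, 2020.
- [MMM22] S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.*, 2022.
- [MS24] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. Preprint, 2024.
- [MZ22] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Ann. Statist.*, 2022. arXiv:2007.12826.
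- [RR17] A. Rudi, L. Rosasco. Generalization properties of learning with random features. *NeurIPS*, 2017.
- [RWL26] L. Rizzi, A. Wortsman Zurich, B. Loureiro. Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564.
- [SKGB24] J. Simon, D. Karkada, N. Ghosh, M. Belkin. More is better in modern machine learning: when infinite overparameterization is optimal and overfitting is obligatory. *ICLR*, 2024.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [WL25] A. Wortsman, B. Loureiro. Kernel ridge regression under power-law data: spectrum and generalization. Preprint, 2025.
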